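# Model-Free Purification and Primal Recovery for Ergodic Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free methods for wireless resource allocation produce randomized policies, because they perturb actions, perturb parameters, or time-share iterates. We show that fading lets this randomness be exchanged for transmit power without knowing the system. Suppose that services depend on the powers only through received powers, that each power ranges over an interval, and that each transmitter's gain is nonatomic given the rest of the channel state. Then every randomized policy is matched by one deterministic policy that has the same service distribution *under every service model*, respects the peak limits, and uses no more average power at any transmitter. Under a density condition met by independent Rayleigh fading, any prescribed transmitter saves an amount at least quadratic in its randomization. Under the same condition, approximate Lagrangian maximizers at near-optimal multipliers lie within a square-root distance of the optimal policy, at every transmitter whose power has a positive price. The services need not be concave or continuous. For Shannon rates with independent Rayleigh direct links, a corresponding bound holds for every rate with a positive multiplier, on any compact action set. Finally, when one gain is independent of the rest of the state and services are bounded, a sorting algorithm performs the exchange to accuracy $\eta$. It needs $\widetilde O(\eta^{-2})$ gain samples, as many policy evaluations per decision, and no system probes.

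**Index Terms.** Ergodic Resource Allocation, Model-Free Learning, Purification, Monotone Rearrangement, Lagrangian Duality, Primal Recovery.

## I. Introduction and Problem Formulation

Consider $N$ transmitters that observe a fading state $H=(G,Z)$. Here $G_j>0$ scales all channels leaving transmitter $j$, and the random vector $Z$ holds the rest of the state. A deterministic policy is a Borel map $p$ from states to $\mathcal A=\prod_j[0,\bar p_j]$. We study

$$
\begin{array}{rl}
\underset{x\in\mathcal X,\ p(\cdot)}{\text{maximize}} & g^o(x)\\
\text{subject to} & x\le \mathbb E\,F\big(Z,G\circ p(H)\big),\qquad B\,\mathbb E\,p(H)\le b ,
\end{array}\tag{1}
$$

where $\circ$ is the entrywise product. The utility $g^o$ is concave, the set $\mathcal X\subseteq\mathbb R^{N_S}$ is convex, and the nonnegative matrix $B$ encodes individual or shared power budgets. The *service model* $F$ is unknown. The form of (1) says only that a receiver responds to the signals that reach it.

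Problem (1) is the power control case of the base problem of Kalogerias, Eisen, Pappas and Ribeiro [1]. Both of their examples have this form, with $G=H$. So does any network whose services depend on the received powers $H_{ij}p_j$: fix weights $m_{ij}>0$, and take

$$
G_j=\sum_i H_{ij}/m_{ij},\qquad Z_{ij}=H_{ij}/G_j. \tag{2}
$$

Nonatomic fading gives (1) a zero duality gap despite its nonconvexity [3], [4]. This has motivated primal-dual learning with randomized actions [2] or Gaussian parameter perturbations [1]. That theory compares optimal *values*, and it leaves two questions about *policies* open.

The first is what randomization costs. The approach of [1] is motivated by the view that randomized policies are inefficient, and its authors point out that the loss is not understood. For nonconcave services it is not evident that there is any loss, since time sharing can be useful. Classical purification [5] replaces a randomized policy by an equivalent deterministic one, but the replacement depends on $F$. Hashing [6] avoids this dependence, approximately. Neither guarantees an improvement.

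The second is whether a Lagrangian maximizer solves the constrained problem. In general, duality certifies only a mixture of maximizers. Elenter, Chamon and Ribeiro [7] prove near-feasibility of individual maximizers when the unparameterized problem is smooth and convex, with a strongly convex objective. Interference violates these hypotheses. Rahimi, Pougkakiotis and Kalogerias [8] allow nonconvex losses. Under a recovery condition, they obtain asymptotic feasibility up to a problem-dependent residual, which vanishes if the dual function is differentiable. Uniqueness of maximizers under continuous fading is classical for particular models, such as the multiple access channel [9].

We address both questions with one operation. A policy assigns received powers to fading states. We keep the distribution of the received powers and reassign them, giving the larger ones to the stronger channels. The receivers see the same statistics, and the transmitter spends less. Our contributions are the following.

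**Exact Purification (Section III).** If each gain is conditionally nonatomic, one deterministic policy matches a given randomized policy for all $F$ simultaneously, within its peak and average powers (Theorem 4). Under a density condition with constant $\kappa_j$, a prescribed transmitter with randomization level $\sigma_j$ saves at least $\sigma_j^2/(9\kappa_j\bar p_j)$.

**Strong Convexity and Primal Recovery (Section IV).** Under that density condition, the midpoint of any two policies can be improved by an amount quadratic in their distance (Theorem 6). This bounds the distance from an approximate Lagrangian maximizer to the optimal policy wherever power prices are positive (Theorem 7). It applies in particular to the smoothed surrogate of [1] (Corollary 8). For Shannon rates with independent Rayleigh direct links, rates with positive multipliers are recovered even without power prices (Theorem 9).

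**Purification without Probing (Section V).** If one gain is independent of the rest of the state, a finite sorting rule approximately preserves bounded services and attains the saving (Theorem 10). Under i.i.d. fading, it converts the measured averages of a learner into a deterministic policy, whether or not the learner converges (Corollary 11).

The underlying ideas have a history. Sorting to reduce cost is the Hardy–Littlewood inequality [10], which Dybvig [11] used to find the cheapest portfolio with a given payoff distribution. With one cost, no peak limits, and suitable densities and moments, the existence part of Theorem 4 follows from Brenier's theorem [12] in the variables $-1/G_j$. Remainder terms for rearrangement inequalities appear in [13], and our level-set estimate resembles margin arguments in classification [14]. Multiuser diversity [15] is an instance of the saving. What we add is the simultaneous treatment of all peak and average limits, a sharp remainder that is uniform over policies and service models, its consequences for nonconvex duality, and the algorithm.

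A *randomized policy* is $P=p(H,U)\in\mathcal A$, with a seed $U$ independent of $H$. Its received powers are $Q=G\circ P$, and its *outcome law* is the law of $(Z,Q)$. We write $H_{-j}$ for $H$ with $G_j$ removed. The next assumption is in force throughout.

**Assumption 1.** $F$ is Borel, and $\|F(Z,G\circ a)\|_\infty\le \bar F(H)$ for all $a\in\mathcal A$, where $\mathbb E\bar F(H)<\infty$.

## II. Sorting via Monotone Rearrangement

We first record the standard quantile coupling, in conditional form.

**Lemma 1 (Sorting).** *Let $V,W$ be random vectors, let $Y>0$ be nonatomic given $V$, and let $S=s(V,W)\ge0$ with $s$ Borel. Let $\Phi_V$ and $C_V$ be the conditional distribution functions of $Y$ and $S$, and put*

$$
S^\circ=\inf\{y\ge0:\ C_V(y)\ge\Phi_V(Y)\}.
$$

*There is a random vector $W^\circ$ such that $(V,W^\circ)$ has the law of $(V,W)$ and $s(V,W^\circ)=S^\circ$ almost surely. Given $V$, each event $\{S^\circ>y\}$ with $y>0$ has the form $\{Y>\tau_y\}$, and has the same probability as $\{S>y\}$.*

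*Proof of Lemma 1.* Given $V$, the variable $\Phi_V(Y)$ is uniform, and $\{S^\circ>y\}=\{\Phi_V(Y)>C_V(y)\}$. Since $\Phi_V$ is continuous and nondecreasing, this proves the last claim, with $\tau_y\in[0,\infty]$. It also shows that $(V,S^\circ)$ has the law of $(V,S)$. Now draw $W^\circ$ from a regular conditional distribution of $W$ given $(V,S)$, evaluated at $(V,S^\circ)$. ∎

The following inequality measures the gain from sorting one level set.

**Lemma 2 (Exchange Inequality).** *Let $X>0$ have a density that is at most $w$ on $[t,\infty)$, where $t>0$. Let $E$ and $E^\circ=\{X>\tau\}$ be events of equal probability, with $X\ge t$ on $E\cup E^\circ$. Then*

$$
\Big(\mathbb E\,\frac{\mathbf 1_{E^\circ\setminus E}}{X}\Big)^2\le w\ \mathbb E\,\frac{\mathbf 1_E-\mathbf 1_{E^\circ}}{X}.
$$

*Proof of Lemma 2.* Let $m=\mathbb P(E\setminus E^\circ)=\mathbb P(E^\circ\setminus E)$. The claim is trivial if $m=0$. Otherwise, let $a(u)$ and $c(u)$, for $0<u<m$, be the quantile functions of the subprobability laws of $X$ on $E\setminus E^\circ$ and on $E^\circ\setminus E$. Then $t\le a(u)\le\tau\le c(u)$.

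The interval $[a(u),c(u)]$ receives mass $m-u$ from the first event and mass $u$ from the second. Hence $w\,(c(u)-a(u))\ge m$, and

$$
w\,\mathbb E\,\frac{\mathbf 1_E-\mathbf 1_{E^\circ}}{X}
=w\int_0^m\frac{c(u)-a(u)}{a(u)c(u)}\,du
\ge m\int_0^m\frac{du}{c(u)^2}
\ge\Big(\int_0^m\frac{du}{c(u)}\Big)^2,
$$

by Cauchy–Schwarz. The last integral equals $\mathbb E[\mathbf 1_{E^\circ\setminus E}/X]$. ∎

## III. Model-Free Purification

We use two conditions on the fading law. The second implies the first.

- **C1.** For every $j$, the law of $G_j$ given $H_{-j}$ is almost surely nonatomic.
- **C2.** For every $j$, that law almost surely has a density bounded by a nonincreasing function $\omega$, which may depend on $H_{-j}$, with $\int_0^\infty\omega\le\kappa_j<\infty$.

Condition C1 holds in (2) whenever the gain matrix has a joint density. In C2, necessarily $\kappa_j\ge1$. For $G=H$ with independent Rayleigh fading, $\kappa_j=1$.

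For a network with $M$ receivers and independent exponential gains of means $m_{ij}$, the variable $G_j$ in (2) is Gamma$(M,1)$ and independent of $H_{-j}$. Flattening its density to the left of the mode and using Stirling's bound gives $\kappa_j\le1+\sqrt{(M-1)/(2\pi)}$.

### A. Sorting One Transmitter

Given a policy $P$ and an index $j$, apply Lemma 1 with $V=H_{-j}$, $Y=G_j$, $W=Q$ and $S=Q_j$. Denote the result by $Q^\circ$, and define

$$
P_i^\circ=Q_i^\circ/G_i\quad(1\le i\le N),\qquad \Delta_j(P)=\mathbb E P_j-\mathbb EP_j^\circ .
$$

We call $P^\circ$ the *$j$-sorted policy*.

**Proposition 3 (Gain from Sorting).** *Under C1, the following hold.*

1. *$P^\circ$ takes values in $\mathcal A$ and has the outcome law of $P$. For $i\ne j$, $P_i^\circ$ has the law of $P_i$.*
2. *$P_j^\circ$ is a function of $H$, and $G_jP_j^\circ$ is nondecreasing in $G_j$.*
3. *$\Delta_j(P)\ge0$, with equality if and only if $P_j=P_j^\circ$ almost surely.*

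*Under C2, moreover,*

$$
\boxed{\big(\mathbb E(P_j^\circ-P_j)_+\big)^2\le\kappa_j\bar p_j\,\Delta_j(P),}\tag{3}
$$

*and consequently*

$$
\big(\mathbb E|P_j^\circ-P_j|\big)^2\le9\kappa_j\bar p_j\,\Delta_j(P).\tag{4}
$$

*Proof of Proposition 3.* The pairs $(H_{-j},Q^\circ)$ and $(H_{-j},Q)$ have the same law. Such a pair determines the outcome and every power other than the $j$th. Also, $Q_j\le\bar p_jG_j$ implies $C_V(\bar p_jg)\ge\Phi_V(g)$ for all $g$, so that $Q_j^\circ\le\bar p_jG_j$. This proves the first claim. The second is immediate from the definition of $S^\circ$.

Write $\mathbb E'$ for expectation given $H_{-j}$. For $y>0$, let $E_y=\{Q_j>y\}$ and $E_y^\circ=\{Q_j^\circ>y\}=\{G_j>\tau_y\}$, and set

$$
\gamma(y)=\mathbb E'\,\frac{\mathbf 1_{E_y}-\mathbf 1_{E_y^\circ}}{G_j},\qquad
\beta(y)=\mathbb E'\,\frac{\mathbf 1_{E_y^\circ\setminus E_y}}{G_j}.
$$

The powers are bounded, so Fubini's theorem gives

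$$
\int_0^\infty\gamma=\mathbb E'(P_j-P_j^\circ),\qquad \int_0^\infty\beta=\mathbb E'(P_j^\circ-P_j)_+ .
$$

The two events have equal conditional probability. If it is $0$ or $1$, they agree almost surely and $\gamma(y)=0$. Otherwise $0<\tau_y<\infty$, and subtracting the constant $1/\tau_y$ from $1/G_j$ yields

$$
\gamma(y)=\mathbb E'\Big[\mathbf 1_{E_y\triangle E_y^\circ}\,\Big|\frac1{G_j}-\frac1{\tau_y}\Big|\Big]\ge0.\tag{5}
$$

By C1, this vanishes only if $E_y\triangle E_y^\circ$ is conditionally null. Since $|Q_j-Q_j^\circ|=\int_0^\infty\mathbf 1_{E_y\triangle E_y^\circ}\,dy$, the third claim follows.

On $E_y\cup E_y^\circ$, the peak limit forces $G_j\ge y/\bar p_j$. Under C2, Lemma 2 therefore gives $\beta(y)^2\le\omega(y/\bar p_j)\gamma(y)$. By Cauchy–Schwarz,

$$
\Big(\int_0^\infty\beta\Big)^2\le\int_0^\infty\omega(y/\bar p_j)\,dy\int_0^\infty\gamma\le\kappa_j\bar p_j\int_0^\infty\gamma .
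$$

Averaging over $H_{-j}$ and using Jensen's inequality proves (3). Finally,

$$
\mathbb E|P_j^\circ-P_j|=\Delta_j+2\,\mathbb E(P_j^\circ-P_j)_+ ,
$$

and $\Delta_j\le\sqrt{\kappa_j\bar p_j\Delta_j}$ because $\Delta_j\le\bar p_j$ and $\kappa_j\ge1$. This gives (4). ∎

### B. Sorting All Transmitters

Sorting one transmitter may undo the order of another. We avoid iterating by choosing a cheapest policy with the given outcome law. Define the *randomization level* of transmitter $j$ as

$$
\sigma_j(P)=\inf_{v\ \text{Borel}}\ \mathbb E|P_j-v(H)| .
$$

It is zero exactly when $P_j$ is almost surely a function of $H$.

**Theorem 4 (Model-Free Purification).** *Let C1 hold. For every randomized policy $P$ and every prescribed index $j$, there is a deterministic policy $\hat p$ with values in $\mathcal A$, chosen from the joint law of $(H,P)$ alone, with the following properties.*

1. *$\hat p$ has the outcome law of $P$. Thus the two service vectors have the same distribution for every $F$.*
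2. *For every $i$, we have $\mathbb E\hat p_i(H)\le\mathbb EP_i$, and $G_i\hat p_i(H)$ is nondecreasing in $G_i$.*
3. *$\mathbb EP_j-\mathbb E\hat p_j(H)\ge\Delta_j(P)$, which is positive whenever $\sigma_j(P)>0$.*

*Under C2,*

$$
\boxed{\mathbb EP_j-\mathbb E\hat p_j(H)\ \ge\ \Delta_j(P)\ \ge\ \frac{\sigma_j(P)^2}{9\kappa_j\bar p_j}.}\tag{6}
$$

*Proof of Theorem 4.* Let $P^\circ$ be the $j$-sorted policy. Let $\mathcal C$ be the set of joint laws of pairs $(H,P')$, with $P'\in\mathcal A$, such that:

- $H$ has the given fading law;
- $(Z,G\circ P')$ has the outcome law of $P$;
- $\mathbb EP'\le\mathbb EP^\circ$ entrywise.

By disintegration, each member of $\mathcal C$ is realized by a randomized policy. The set contains the law of $(H,P^\circ)$. It is tight, since its first marginal is fixed and $\mathcal A$ is compact. It is weakly closed, since $(g,z,a)\mapsto(z,g\circ a)$ is continuous and the coordinates of $a$ are bounded and continuous. By Prokhorov's theorem it is compact, so $\sum_i\mathbb EP_i'$ attains its minimum on $\mathcal C$ at some $\hat P$.

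Fix any $i$. By Proposition 3, the $i$-sorted version of $\hat P$ also lies in $\mathcal C$, and its total power is lower by $\Delta_i(\hat P)$. Minimality forces $\Delta_i(\hat P)=0$. Hence $\hat P_i$ agrees almost surely with a function $\hat p_i(H)\in[0,\bar p_i]$ for which $G_i\hat p_i(H)$ is nondecreasing in $G_i$.

This holds for every $i$, so $\hat p$ is a deterministic policy. The remaining properties follow from membership in $\mathcal C$ and from Proposition 3, since $\sigma_j(P)\le\mathbb E|P_j-P_j^\circ|$. ∎

**Remark 5.** Let a parameterization $\phi(H,\theta)$ take values in $\mathcal A$ for all $\theta\in\mathbb R^{N_\phi}$. The smoothed services of [1] are the services of the randomized policy $P^{\theta,\mu}=\phi(H,\theta+\mu U)$, with $U$ standard Gaussian. Leave the utilities unsmoothed. Under C1, Theorem 4 then turns every feasible point of the surrogate into a deterministic feasible point of (1) with the same utility. This holds for every $\mu$, with no feasibility slack and no Lipschitz assumption. The new policy generally lies outside the parametric family.

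## IV. Lagrangian Duality

For $\lambda=(\lambda_R,\lambda_B)\ge0$, let $\pi=B^{\mathsf T}\lambda_B$ be the vector of *power prices*. Define

$$
\ell(P,\lambda)=\langle\lambda_R,\mathbb EF(Z,G\circ P)\rangle-\langle\pi,\mathbb EP\rangle,
$$

$$
\mathscr L(x,P,\lambda)=g^o(x)-\langle\lambda_R,x\rangle+\langle\lambda_B,b\rangle+\ell(P,\lambda).
$$

The dual function is $\mathscr D(\lambda)=\sup_{x\in\mathcal X,P}\mathscr L(x,P,\lambda)$. The *Lagrangian gap* of a policy is

$$
\Gamma(P,\lambda)=\sup_{P'}\ell(P',\lambda)-\ell(P,\lambda).
$$

Conditioning on the seed shows that both suprema are the same over randomized and over deterministic policies. By definition,

$$
\Gamma(P,\lambda)\le\mathscr D(\lambda)-\mathscr L(x,P,\lambda)\qquad\text{for all }x\in\mathcal X.\tag{7}
$$

### A. Strong Convexity

The argument of [3], [4] shows that the average performance of two policies is achievable. Sorting does strictly better.

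**Theorem 6 (Strong Convexity).** *Let C2 hold. Let $P^0,P^1$ be any two policies, fix $j$, and put $d_j=\mathbb E|P_j^0-P_j^1|$. There is a deterministic policy $\hat p$, independent of $F$, whose ergodic services are the average of those of $P^0$ and $P^1$, and for which*

$$
\mathbb E\hat p(H)\le\frac{\mathbb EP^0+\mathbb EP^1}2-\frac{d_j^2}{36\kappa_j\bar p_j}\,\mathbf e_j ,\tag{8}
$$

*where $\mathbf e_j$ is the $j$th unit vector. Consequently, for every $\lambda\ge0$,*

$$
\pi_j\,d_j^2\le18\kappa_j\bar p_j\big(\Gamma(P^0,\lambda)+\Gamma(P^1,\lambda)\big).\tag{9}
$$

*Proof of Theorem 6.* Let $P$ choose between the two policies with an independent fair coin. For any Borel $v$,

$$
\mathbb E|P_j-v(H)|=\tfrac12\mathbb E|P_j^0-v(H)|+\tfrac12\mathbb E|P_j^1-v(H)|\ge d_j/2 .
$$

Thus $\sigma_j(P)\ge d_j/2$, and Theorem 4 gives (8). Since $\pi\ge0$,

$$
\sup_{P'}\ell(P',\lambda)\ge\ell(\hat p,\lambda)\ge\frac{\ell(P^0,\lambda)+\ell(P^1,\lambda)}2+\frac{\pi_jd_j^2}{36\kappa_j\bar p_j}.
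$$

Rearranging gives (9). ∎

### B. Primal Recovery

As in [1], we now require the problem to be well posed.

**Assumption 2.** Problem (1) is strictly feasible, and its optimal value $\mathscr P^*$ is attained at some $(x^*,p^*)$.

The pairs of ergodic services and average powers of randomized policies form a convex set. Under C1, Theorem 4 shows that optimizing over this set still gives $\mathscr P^*$. Slater's theorem for convex programs then provides $\lambda^*\ge0$ with $\mathscr D(\lambda^*)=\mathscr P^*$. We write $\pi^*$ for its prices.

**Theorem 7 (Primal Recovery and the Cost of Randomization).** *Let C2 and Assumption 2 hold. For every $\lambda\ge0$, every policy $P$, feasible or not, and every $j$,*

$$
\boxed{\pi_j\big(\mathbb E|P_j-p_j^*(H)|\big)^2\le18\kappa_j\bar p_j\big(\Gamma(P,\lambda)+\mathscr D(\lambda)-\mathscr P^*\big).}\tag{10}
$$

*If every entry of $\pi^*$ is positive, then $p^*$ is, up to null sets, the only optimal policy and the only maximizer of $\ell(\cdot,\lambda^*)$. Also, every pair $(x,P)$ that satisfies the constraints of (1) obeys*

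$$
\mathscr P^*-g^o(x)\ge\max_j\frac{\pi_j^*\,\sigma_j(P)^2}{9\kappa_j\bar p_j}.\tag{11}
$$

*Proof of Theorem 7.* For feasible $(x,P)$, we have $\mathscr L(x,P,\lambda)\ge g^o(x)$. Hence (7) gives

$$
\Gamma(P,\lambda)\le\mathscr D(\lambda)-g^o(x).\tag{12}
$$

Apply (12) to $(x^*,p^*)$, and substitute in (9) with $P^0=P$ and $P^1=p^*$. This proves (10).

At $\lambda^*$, every optimal policy has zero gap by (12), and so does every maximizer of $\ell$. Inequality (10) then gives uniqueness.

Finally, comparison with the $j$-sorted policy shows that $\Gamma(P,\lambda^*)\ge\pi_j^*\Delta_j(P)$. Combining this with (6) and (12) proves (11). ∎

We next specialize to the surrogate of [1], with unsmoothed utilities and zero slack. For a parameter set $\Theta$, let

$$
e(\lambda)=\inf_{\theta\in\Theta}\Gamma(P^{\theta,\mu},\lambda).
$$

The surrogate's dual function is $\mathscr D_{\phi,\mu}=\mathscr D-e$. Call $(\theta,\lambda)$ a *$\delta$-solution* if $\lambda$ minimizes $\mathscr D_{\phi,\mu}$ over $\lambda\ge0$ to within $\delta$, and $\theta$ maximizes $\ell(P^{\theta,\mu},\lambda)$ over $\Theta$ to within $\delta$. Write $\bar f(P)=(\mathbb EF(Z,G\circ P),\,b-B\,\mathbb EP)$.

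**Corollary 8 (Policies of the Smoothed Surrogate).** *Let C2 and Assumption 2 hold, and let $(\theta,\lambda)$ be a $\delta$-solution with positive prices. Then, for every $j$,*

$$
\mathbb E\big|\phi_j(H,\theta+\mu U)-p_j^*(H)\big|\le\rho_j:=6\sqrt{\frac{\kappa_j\bar p_j\,(e(\lambda)+\delta)}{\pi_j}}.
$$

*Suppose in addition, as in [1], that:*

- *every deterministic $p$ satisfies $\mathbb E\|p(H)-\phi(H,\theta')\|_\infty\le\epsilon$ for some $\theta'\in\Theta$;*
- *$\|\bar f(p)-\bar f(p')\|_\infty\le L\,\mathbb E\|p(H)-p'(H)\|_\infty$ for all deterministic $p,p'$;*
- *each entry of $\theta'\mapsto\bar f(\phi(\cdot,\theta'))$ is $L_f$-Lipschitz on $\mathbb R^{N_\phi}$.*

*Then $e(\lambda)\le\|\lambda\|_1(L\epsilon+L_f\mu\sqrt{N_\phi})$, and the unperturbed policy satisfies*

$$
\big\|\bar f(\phi(\cdot,\theta))-\bar f(p^*)\big\|_\infty\le L_f\mu\sqrt{N_\phi}+L\sum_j\rho_j .
$$

*Proof of Corollary 8.* By definition, $\Gamma(P^{\theta,\mu},\lambda)\le e(\lambda)+\delta$. Since $\inf\mathscr D_{\phi,\mu}\le\mathscr D(\lambda^*)=\mathscr P^*$, also $\mathscr D(\lambda)-\mathscr P^*\le e(\lambda)+\delta$. The first claim follows from (10).

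Smoothing changes each entry of $\bar f$ by at most $L_f\mu\,\mathbb E\|U\|_2\le L_f\mu\sqrt{N_\phi}$. Approximating a deterministic policy within the family changes each entry by at most $L\epsilon$. Applying both facts to a maximizing sequence for $\ell(\cdot,\lambda)$ bounds $e(\lambda)$.

Averaging the second hypothesis over $U$ gives $\|\bar f(P^{\theta,\mu})-\bar f(p^*)\|_\infty\le L\sum_j\rho_j$. The last claim follows by the triangle inequality. ∎

Thus the quantity $\epsilon+\mu\sqrt{N_\phi}$, which controls a dual value in [1], also controls the policy and its constraint violation.

### C. Shannon Rates without Power Prices

Inequality (10) is empty when $\pi_j=0$, and its proof needs continuously adjustable powers. For the Gaussian interference channel, a different sorting removes both restrictions. Let

$$
r_i(P)=\log\Big(1+\frac{H_{ii}P_i}{\nu_i+\sum_{k\ne i}H_{ik}P_k}\Big),\qquad \nu_i>0 .
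$$

**Theorem 9 (Recovery of Shannon Rates).** *Consider (1) with services $r_1,\dots,r_N$, and with actions restricted to any nonempty compact subset of $\mathcal A$, possibly finite. Define $\Gamma$ and $\mathscr D$ relative to that subset. Suppose that $H_{ii}$ is exponential with mean $m_{ii}$ and independent of all other gains, and put $\mathrm{SNR}_i=m_{ii}\bar p_i/\nu_i$. For all policies $P^0,P^1$ and all $\lambda\ge0$,*

$$
\lambda_{R,i}\big(\mathbb E|r_i(P^0)-r_i(P^1)|\big)^2\le18\,\mathrm{SNR}_i\big(\Gamma(P^0,\lambda)+\Gamma(P^1,\lambda)\big).\tag{13}
$$

*If $P^1$ is an optimal policy, its gap may be replaced by $\mathscr D(\lambda)-\mathscr P^*$.*

*Proof of Theorem 9.* Let $P$ be the fair mixture of $P^0$ and $P^1$. Apply Lemma 1 with $Y=H_{ii}$, with $V$ the other gains, with $W=P$, and with

$$
S=\frac{P_i}{\nu_i+\sum_{k\ne i}H_{ik}P_k}\in[0,\bar p_i/\nu_i].
$$

The resulting policy $W^\circ$ preserves the joint law of $V$ and the action. It therefore respects the action set, and it preserves all average powers and all ergodic rates other than the $i$th. Write $r=\log(1+YS)$, $r^\circ=\log(1+YS^\circ)$ and $\Delta=\mathbb E(r^\circ-r)$.

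Put $X_y=y+1/Y$. Then $r=\int_0^{\bar p_i/\nu_i}\mathbf 1\{S>y\}X_y^{-1}\,dy$, and likewise for $r^\circ$. The density of $X_y$ is at most

$$
\sup_{h>0}\,h^2e^{-h/m_{ii}}/m_{ii}=4m_{ii}e^{-2}.
$$

Given $V$, the event $E^\circ=\{S^\circ\le y\}$ is an upper level set of $X_y$ up to a null set. It has the same probability as $E=\{S\le y\}$. Apply Lemma 2 with $t=y$, and integrate over $y$ as in Proposition 3. This gives

$$
\big(\mathbb E(r-r^\circ)_+\big)^2\le4e^{-2}\,\mathrm{SNR}_i\,\Delta .
$$

Also $0\le\Delta\le\mathbb Er^\circ\le\mathrm{SNR}_i$. Therefore

$$
\mathbb E|r-r^\circ|=\Delta+2\,\mathbb E(r-r^\circ)_+\le3\sqrt{\mathrm{SNR}_i\,\Delta}.
$$

Since $r^\circ$ is a function of the fading state, the left side is at least $\frac12\mathbb E|r_i(P^0)-r_i(P^1)|$. Comparison with $W^\circ$ gives

$$
\lambda_{R,i}\Delta\le\Gamma(P,\lambda)=\tfrac12\big(\Gamma(P^0,\lambda)+\Gamma(P^1,\lambda)\big).
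$$

These two facts prove (13). The last claim is (12), which uses only feasibility. ∎

The constant in (13) depends on neither the number of users nor the law of the interference gains.

## V. Purification without Probing

Theorem 4 uses the fading law and a compactness argument. We now give a finite construction that uses only samples of one gain and black-box access to $P=p(H,U)$. It requires one more condition.

- **C3.** For the chosen index $j$, the gain $G_j$ is nonatomic and independent of $H_{-j}$.

This holds in the Rayleigh models of Section III, with the mean gains used as the weights in (2). It suffices to define the $j$-sorted policy and $\Delta_j(P)$. Below, a state is written $(g,v)$, where $g$ is the value of $G_j$ and $v$ that of $H_{-j}$.

---

**Algorithm 1: Purification by Sorting**

**Input:** a policy $p(\cdot,\cdot)$, an index $j$, an accuracy $\eta$, and an integer $K$.

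*Once, offline:*

1. Draw independent gain samples $g_1,\dots,g_K$ and seeds $U_1,\dots,U_K$.
2. Draw $K$ further independent gain samples, and order them as $t_1<\dots<t_K$. Set $s=\lceil2\eta K\rceil$.

*At each state $(g,v)$:*

3. Set $r=\#\{i:t_i\le g\}-s$. If $r<1$, output $0$ and stop.
4. For each $k$, compute $a^k=p((g_k,v),U_k)$ and $y_k=g_ka^k_j$.
5. Select the index $k$ of the $r$th smallest $y_k$, breaking ties by index.
6. Output $a^k$, with its $j$th entry replaced by $\min\{y_k/g,\bar p_j\}$.

---

Once the offline samples are fixed, the output $\hat p$ is a deterministic policy with values in $\mathcal A$. In the next theorem, expectations involving $\hat p$ hold those samples fixed.

**Theorem 10 (Finite Purification).** *Let C3 hold, and let $0<\eta\le1/4$ and $0<\alpha<1$. Fix Borel functions $\psi_1,\dots,\psi_m$ of $(H_{-j},Q)$ with values in $[0,1]$. They need not be known to the algorithm. If*

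$$
K\ge\frac{16}{\eta^2}\log\frac{4(m+1)}{\eta\alpha},
$$

*then, with probability at least $1-\alpha$ over the offline samples,*

$$
\max_l\big|\mathbb E\psi_l(H_{-j},G\circ\hat p(H))-\mathbb E\psi_l(H_{-j},Q)\big|\le6\eta
$$

*and*

$$
\mathbb E\hat p_j(H)\le\mathbb EP_j-\Delta_j(P)+\eta\bar p_j .
$$

The functions $\psi_l$ may include all bounded services and the powers of all other transmitters, after normalization.

*Proof of Theorem 10.* Two standard events each have probability at most $2e^{-2K\eta^2}$. One is that the mean of $K$ i.i.d. $[0,1]$-valued variables deviates from its expectation by more than $\eta$ (Hoeffding's inequality). The other is that the empirical distribution function of $K$ i.i.d. real variables deviates somewhere from the true one by more than $\eta$ [16].

*Step 1: The cell probabilities.* Let $\Phi$ be the distribution function of $G_j$. Put $t_0=0$, $t_{K+1}=\infty$ and $w_i=\Phi(t_{i+1})-\Phi(t_i)$ for $0\le i\le K$. We claim that, for fixed $c_0,\dots,c_K\in[0,1]$ with mean $\bar c$,

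$$
\mathbb P\Big(\Big|\sum_iw_ic_i-\bar c\Big|>\eta\Big)\le2e^{-K\eta^2/16}.\tag{14}
$$

The $w_i$ are uniform spacings, so they are distributed as $\xi_i/\sum_k\xi_k$ with independent unit exponentials $\xi_i$. The upper deviation is then the event $\sum_iu_i\xi_i>0$, where $u_i=c_i-\bar c-\eta$. Here $|u_i|\le2$ and $\sum_iu_i=-(K+1)\eta$.

For $|z|\le1/2$, we have $\mathbb Ee^{z\xi_i}=(1-z)^{-1}\le e^{z+z^2}$. The Chernoff bound with parameter $\eta/8$ is therefore at most $e^{-(K+1)\eta^2/16}$. Replacing $c_i$ by $1-c_i$ handles the lower deviation.

*Step 2: Four likely events.* Let $Q^k(v)$ be the received power vector of $a^k$ at the state $(g_k,v)$. List these vectors as $Q^{(1)}(v),\dots,Q^{(K)}(v)$ in the order used by the algorithm, and set $Q^{(r)}(v)=0$ for $r<1$.

By C3, for fixed $v$ the $y_k$ are i.i.d. with distribution function $C_v$, that of $Q_j$ given $H_{-j}=v$. Let $\widehat C_v$ be their empirical distribution function, and let

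$$
\mathcal B=\{v:\|\widehat C_v-C_v\|_\infty>\eta\}.
$$

Writing $\mathbb E_v$ for integration against the law of $H_{-j}$, define

$$
z_k^l=\mathbb E_v\,\psi_l(v,Q^k(v)),\qquad c_i^l=\mathbb E_v\,\psi_l(v,Q^{(i-s)}(v)),
$$

with means $\bar z^l$ over $1\le k\le K$ and $\bar c^l$ over $0\le i\le K$. Consider the following events.

- **(a)** $\Phi(t_i)\ge i/K-\eta$ for $1\le i\le K$.
- **(b)** $\mathcal B$ has mass at most $\eta$ under the law of $H_{-j}$.
- **(c)** $|\bar z^l-\mathbb E\psi_l(H_{-j},Q)|\le\eta$ for every $l$.
- **(d)** $|\sum_iw_ic_i^l-\bar c^l|\le\eta$ for every $l$.

Event (a) fails with probability at most $2e^{-2K\eta^2}$, by [16]. The same bound, with Fubini's theorem and Markov's inequality, shows that (b) fails with probability at most $2e^{-2K\eta^2}/\eta$.

For each $l$, the $z_k^l$ are i.i.d. with mean $\mathbb E\psi_l(H_{-j},Q)$, so (c) fails with probability at most $2me^{-2K\eta^2}$. The $c_i^l$ do not depend on the thresholds, so by (14) event (d) fails with probability at most $2me^{-K\eta^2/16}$.

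These bounds sum to at most $4(m+1)\eta^{-1}e^{-K\eta^2/16}\le\alpha$. Assume from now on that all four events hold.

*Step 3: The power of transmitter $j$.* Let $v\notin\mathcal B$ and $t_i\le g<t_{i+1}$, with $r=i-s\ge1$. Let $q^\circ\le\bar p_jg$ be the $j$th received power of the $j$-sorted policy at $(g,v)$. Then

$$
\widehat C_v(q^\circ)\ge C_v(q^\circ)-\eta\ge\Phi(g)-\eta\ge i/K-2\eta\ge r/K .
$$

So the selected $y_k$ is at most $q^\circ$. Consequently, outside $\mathcal B$ the output is never clipped and satisfies $\hat p_j\le P_j^\circ$. On $\mathcal B$ it is at most $\bar p_j$. Event (b) now gives the power bound.

*Step 4: The other statistics.* Without clipping, the received vector on the cell $[t_i,t_{i+1})$ would be exactly $Q^{(i-s)}(v)$. By C3, the mean of $\psi_l$ would then be $\sum_iw_ic_i^l$. Clipping occurs only on $\mathcal B$, so it changes this mean by at most $\eta$.

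Sorting permutes the candidates, so $\sum_{r=1}^K\mathbb E_v\psi_l(v,Q^{(r)}(v))=K\bar z^l$. The sum $(K+1)\bar c^l$ is obtained from this one by deleting $s$ terms and adding $s+1$ terms, all in $[0,1]$. Hence

$$
|\bar c^l-\bar z^l|\le\frac{s+1}{K+1}\le3\eta .
$$

Adding the errors from clipping, (c) and (d) gives $6\eta$. ∎

Theorem 10 can be applied to the time average of a training run.

**Corollary 11 (A Deterministic Policy from Any Run).** *Let C3 hold, let $F$ take values in $[0,1]^{N_S}$, and let the fading blocks be i.i.d. Put $m=N_S+N$, and take $\eta,\alpha,K$ as in Theorem 10. A learner runs for $T\ge\frac1{2\eta^2}\log\frac{2m}\alpha$ blocks, choosing each policy $p^n$ before it sees the state of block $n$. Let $\bar x$ and $\bar a$ be its measured average services and powers, and let $P$ be the uniform mixture of $p^1,\dots,p^T$. With probability at least $1-2\alpha$, Algorithm 1, run on $P$ with fresh samples, returns a deterministic policy satisfying*

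$$
\|\mathbb EF(Z,G\circ\hat p(H))-\bar x\|_\infty\le7\eta,
$$

$$
\mathbb E\hat p_i(H)\le\bar a_i+7\eta\bar p_i\quad(i\ne j),\qquad \mathbb E\hat p_j(H)\le\bar a_j-\Delta_j(P)+2\eta\bar p_j .
$$

*Proof of Corollary 11.* For each service and each normalized power, the measured value minus the ergodic value of $p^n$ is a martingale difference with conditional range at most one. By the Azuma–Hoeffding inequality, all $m$ measured averages are within $\eta$ of the ergodic values of $P$, except with probability $2me^{-2T\eta^2}\le\alpha$. Apply Theorem 10 conditionally on the run. ∎

In particular, if the measured averages meet the constraints with the margins above, then $\hat p$ is exactly feasible. The seeds are iteration indices and can be drawn in advance, so only $K$ iterates need to be stored. Under C2, disagreement among the iterates yields a saving through (6).

## VI. Examples & Discussion

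In the following examples, all peak powers equal one and all gains are unit exponentials, with distribution function $\Phi$.

*The constant in (3) is optimal.* Take $N=1$, so that $\kappa=1$. For $k\in\mathbb Z$, split $[e^{2kh},e^{2(k+1)h})$ into a lower and an upper part of equal probability. Let $Q=e^{2kh}$ on the lower part and $Q=e^{2(k-1)h}$ on the upper part. Sorting swaps the two values.

The power then changes by $2h(1+O(h))$ in absolute value everywhere, so $\mathbb E(P^\circ-P)_+=h(1+O(h))$. The conditional means of $e^{2kh}/G$ on the two parts differ by at most $2h$. They differ by $h(1+o(1))$ uniformly over cells in any compact subset of $(0,\infty)$. Thus $\Delta=h^2(1+o(1))$, and the ratio of the two sides of (3) tends to one as $h\to0$.

*The exponent in (6) is optimal.* Take $N=1$ and $P=1-hU$, where $U$ is a fair bit and $h\le1/2$. Then $\sigma=h/2$. Every policy with this outcome law has the same sorted version, so none saves more than $\Delta$.

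Both $Q$ and $Q^\circ$ lie in $[(1-h)G,G]$. On the event in (5), both $G$ and $\tau_y$ therefore lie in $[y,y/(1-h)]$, and $|1/G-1/\tau_y|\le2h/G$. Integrating gives $\Delta\le2h\,\mathbb E|P-P^\circ|\le2h^2=8\sigma^2$.

*Randomization can waste almost all of the power.* Let $N\ge2$ users have independent gains, and let a uniformly random user transmit at full power. Instead, select the user with the largest gain $G_*$, and give it received power $\Phi^{-1}(\Phi(G_*)^N)\le G_*$. This variable is a unit exponential, independent of the selected index, so the outcome law is unchanged. Splitting on the event $G_*<\frac12\log N$ shows that the total average power falls from $1$ to at most $2/\log N+e^{-\sqrt N}$. This is the multiuser diversity effect of [15].

*Nonatomicity of $H$ alone is not enough.* Let $G_1=G_2=G$, and let a fair coin choose the user that transmits at full power. Any policy with this outcome law has $\max_iQ_i\le G$, with both sides equal in law. Hence $\max_iQ_i=G$ almost surely. For a deterministic policy, the active user would then be a function of $\max_iQ_i$, whereas the outcome law makes the two independent. So no deterministic policy has this outcome law.

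Uniqueness fails here as well. Take $F_i=\mathbf 1\{Q_i\ge1,\ Q_{3-i}=0\}$, with unit multipliers and prices. Letting either one fixed user transmit with power $G^{-1}\mathbf 1\{G>1\}$ maximizes $\ell$. The hypothesis that suffices for a zero duality gap therefore does not suffice for our conclusions.

Three limits of scope remain. The purified policies use the full fading state, and need not be distributed. Algorithm 1 is approximate, and it evaluates the input policy $K$ times per decision. Finally, Section IV shows what an approximate Lagrangian maximizer must look like, but not how to find one, a task that is NP-hard for general interference channels [3].

## VII. Conclusion

When services depend on received powers and each gain is conditionally nonatomic, a randomized power policy can be replaced by a deterministic one that serves the receivers identically under every service model and costs no more. Under a density condition that includes independent Rayleigh fading, the saving is at least quadratic in the randomization. This strengthens the convexity behind ergodic duality, and it turns dual accuracy into policy accuracy wherever power prices are positive. When one gain is independent of the rest of the state, the replacement can be computed approximately from channel samples, without probing the system.
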